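\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Sustained oscillations of synchronous generators]{Sustained Oscillations of Constant-Field\\ Synchronous Generators:\\ Exact Averages and Compositional Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A synchronous generator that never settles still heats its windings and exchanges power with the grid. The first-principles model of Caliskan and Tabuada has up to three equilibria, while global stability tests apply only when it has one. We ask what the three equilibria say about the motions that converge to none of them.

We answer this for a round-rotor generator with constant nonzero field current and constant mechanical torque. If the terminal voltage is constant in rotor coordinates, the long-time averages of speed, currents, power and losses along any motion, even a chaotic one, are one and the same convex combination of their equilibrium values. For arbitrary bounded voltages, we find the least upper bound on the power that the generator can deliver by oscillating. It is zero unless the mean voltage admits three equilibrium speeds $\omega_1<\omega_2<\omega_3$, and then it is an explicit multiple of $(\omega_2-\omega_1)^2(\omega_3-\omega_2)^2$. For networks that are linear and passive in rotor coordinates, these numbers add up to a sharp bound on oscillation losses and rotor accelerations. We also show that a salient-pole machine with constant field current, torque and rotor-frame voltage is globally asymptotically stable exactly when it has one equilibrium.
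\end{abstract}

\maketitle

\section{Introduction}

Transient stability analysis asks whether a power system returns to steady state after a disturbance. When it does not, other questions take over. How far can the mean frequency move? How hot do the windings become? How much oscillating power can one machine push into the rest of the system? These questions concern time averages along trajectories that may be periodic or chaotic, and that are rarely known explicitly. Equilibria, by contrast, are easy to compute. In this paper we study how much of the first kind of information is contained in the second.

\subsection{Global Stability Tests and Their Limitations}

Building on the port-Hamiltonian model of Fiaz et al.\ \cite{Fiaz}, Caliskan and Tabuada \cite{CT} studied a generator whose terminal voltage is constant in the coordinates attached to its rotor. They observed that its equilibrium speeds are the real roots of a cubic. They also proved global asymptotic stability under the condition
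\begin{equation}\label{eq:CT}
L^2\big((I_x^*)^2+(I_y^*)^2\big)<4Dr,
\end{equation}
where $I^*$ is the steady-state current, $L$ and $r$ are the stator inductance and resistance, and $D$ is the damping. Their Lyapunov function, the shifted Hamiltonian, has since been applied to more detailed machines and to motor drives \cite{vdSS,MMOS,Ortega}. More recently, Khodabakhshloo, Ratnam and Petersen \cite{KRP} exhibited a loaded generator with three equilibria and classified them by linearization. These tests give no global information once several equilibria coexist.

A second limitation concerns the interconnection. A voltage that is constant in rotor coordinates is not an infinite bus \cite{NW}, and the multi-machine argument of \cite{CT} needs additional control of the rotor angles \cite{CT2,Jiang}. For this reason we prove our basic inequality for an \textit{arbitrary} bounded terminal voltage. It then holds whatever the generator is connected to.

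\subsection{Time Averages and Oscillation Sources}

Hemati \cite{Hemati} noticed that machine equations of this type contain the Lorenz system. For the unforced Lorenz system, Malkus \cite{Malkus} and Knobloch \cite{Knobloch} proved that the means of $z$ and $z^2$ are largest at equilibria; see also \cite{SD}. Goluskin \cite{Goluskin} did the same for $z^3$, and found numerically that many other moments are largest on a periodic orbit. Weady et al.\ \cite{Weady} bounded the mean transport in the presence of constant offsets. Our basic tool comes from this literature: the time derivative of a bounded quantity has zero mean. Tobasco, Goluskin and Doering \cite{TGD} showed that this tool gives arbitrarily sharp bounds in principle. The explicit results just listed bound one moment at a time, and the sharp ones concern the symmetric equations. A general torque or voltage breaks that symmetry.

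In power engineering, the mean flow of oscillation energy through a terminal is used to locate the source of an oscillation \cite{CMH,CVT}. We use a quantity in the same spirit, and ask how large the machine equations allow it to be.

\subsection{A Description of Averages in Terms of Equilibria}

For the round-rotor model of \cite{CT}, with constant torque and constant nonzero field current, we obtain the following results.

First, one inequality decides which values of the mean voltage, mean speed, speed variance, mean-square acceleration and oscillation power can occur together, when the variance and acceleration are nonzero (Theorem \ref{thm:main}).

Second, when the voltage is constant in rotor coordinates, every motion has the same mean speed, currents, power and losses as a generator that divides its time among the equilibria (Theorem \ref{thm:mix}). The motion need not come near any of them. In particular, for the Lorenz system with arbitrary constant forcing, the time mean of every trajectory lies in the convex hull of the equilibria.

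Third, for a given mean voltage, the supremum of the oscillation power has a closed form (Theorem \ref{thm:cap}). For networks that are linear and passive in rotor coordinates, this gives a compositional bound that can be attained (Theorem \ref{thm:net}). None of these results assumes stability or small oscillations.

Finally, we examine two simplifications made in \cite{CT}. With saliency and constant rotor-frame voltage, uniqueness of the equilibrium is equivalent to global asymptotic stability (Theorem \ref{thm:sal}). With constant field \textit{voltage} in place of constant field current, periodic motions can exist even under \eqref{eq:CT} (Section \ref{sec:field}).

\section{Notations}

The transpose and conjugate transpose of $X$ are $X^T$ and $X^H$, the $n$ by $n$ identity is $1_n$, and $j^2=-1$. Let $u$ be a bounded continuous vector signal on $[0,\infty)$. By weak compactness of probability measures, every sequence of times tending to infinity has a subsequence $T_n$ such that
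$$\av{\Phi(u)}=\lim_{n\to\infty}\frac1{T_n}\int_0^{T_n}\Phi(u(t))\,dt$$
exists for all continuous $\Phi$. We fix one such subsequence for all the signals of a motion. Our statements hold for every choice. We write $\bar u=\av u$ and $\tilde u=u-\bar u$. If $S$ is bounded and continuously differentiable, then $\av{\dot S}=0$.

\section{Single Generator}

\subsection{Model}

The state is $\xi=(\omega,I_x,I_y)$, where $\omega$ is the rotor speed and $I=(I_x,I_y)$ is the current entering the stator, in rotor coordinates. The equations are
\begin{align}
M\dot\omega&=-D\omega-bI_y+\tau,\label{eq:w}\\
L\dot I_x&=-r_xI_x-\omega LI_y+V_x,\label{eq:x}\\
L\dot I_y&=-r_yI_y+\omega(LI_x+b)+V_y.\label{eq:y}
\end{align}
In the notation of \cite{CT}, $L=L_{ss}$, $b=L_mI_f$, $\tau=\tau_m$ and $r_x=r_y=r$. We omit the decoupled $z$-axis. The series compensator of \cite{CT} adds its gain to the resistances and a constant to $V$, and we allow different gains on the two axes.

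\begin{assumption}\label{asm:gen}
The parameters $M,D,L,r_x,r_y$ are positive, the torque $\tau$ is constant, and the field flux $b$ is constant and nonzero.
\end{assumption}

A \textit{motion} is a solution on $[0,\infty)$ for a bounded continuous voltage $V$. Let $P_\Omega=r_xI_x^2+r_yI_y^2$ be the ohmic loss. The energy $H=\frac12M\omega^2+\frac12L|I|^2$ satisfies
\begin{equation}\label{eq:H}
\dot H=\tau\omega-D\omega^2+V^TI-P_\Omega,
\end{equation}
so every motion is bounded. To a motion we associate the numbers
$$m=\av\omega,\qquad s=\av{\tilde\omega^2},\qquad A=\frac{r_yM^2}{b^2}\av{\dot\omega^2},\qquad W=-\av{\tilde V^T\tilde I}.$$
Thus $A$ is the mean-square rate of change of frequency, scaled to have units of power. We call $W$ the \textit{oscillation power}, because the mean power leaving the terminals is $-\bar V^T\bar I+W$. If $V$ is constant, then $W=0$.

\subsection{Equilibria}

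Fix $\bar V\in\mathbb R^2$ and set
$$\mu=\frac\tau D,\quad \delta=\frac Db,\quad g=\frac{L^2\delta}{r_x},\quad h=b+\frac{L\bar V_x}{r_x},\quad K=g\delta=\frac{D^2L^2}{b^2r_x}.$$
At an equilibrium for the constant voltage $\bar V$, equations \eqref{eq:w} and \eqref{eq:x} give $I_y=\delta(\mu-\omega)$ and $LI_x+b=h+g\omega(\omega-\mu)$. Then \eqref{eq:y} becomes $p(\omega)=0$, where $p$ is the monic cubic defined by
\begin{equation}\label{eq:p}
g\,p(\nu)=g\nu^2(\nu-\mu)+h\nu+r_y\delta(\nu-\mu)+\bar V_y.
\end{equation}
Let $\omega_1,\omega_2,\omega_3$ be its complex roots. Each real root $\omega_k$ gives exactly one equilibrium $\xi_k$. When $V$ varies in time, $p$, $\omega_k$ and $\xi_k$ always refer to its mean $\bar V$.

\subsection{Averages Under an Arbitrary Terminal Voltage}\label{sec:avg}

Put $c_x=\av{\tilde\omega\tilde I_x}$ and $v_x=\av{\tilde I_x^2}$, and define $c_y,v_y$ in the same way. By \eqref{eq:w} we have $I_y=\delta(\mu-\omega)-M\dot\omega/b$. Since $\av{\dot\omega}=\av{\omega\dot\omega}=0$, it follows that
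\begin{equation}\label{eq:m1}
\bar I_y=\delta(\mu-m),\qquad c_y=-\delta s,\qquad r_yv_y=r_y\delta^2s+A.
\end{equation}
Given \eqref{eq:m1}, the averages of \eqref{eq:x} and \eqref{eq:y} are equivalent to
\begin{equation}\label{eq:m2}
L\bar I_x+b=h+g\big(m(m-\mu)+s\big),\qquad Lc_x=-g\big(p(m)+ms\big).
\end{equation}
Next we multiply \eqref{eq:x} by $\tilde I_x$ and \eqref{eq:y} by $\tilde I_y$, add, and average. The terms in $\omega\tilde I_x\tilde I_y$ cancel, which leaves
$$0=-r_xv_x-r_yv_y-L\bar I_yc_x+(L\bar I_x+b)c_y-W.$$
By \eqref{eq:m1}, this is
\begin{equation}\label{eq:m3}
W+A+r_xv_x=-L\bar I_yc_x-\delta s\,(r_y\delta+L\bar I_x+b).
\end{equation}
From \eqref{eq:p} we have $p'(m)=3m^2-2\mu m+(h+r_y\delta)/g$ and $\frac12p''(m)=3m-\mu$. Hence \eqref{eq:m1} and \eqref{eq:m2} give
\begin{align*}
r_xc_x^2&=K\big(p(m)+ms\big)^2,\\
sL\bar I_yc_x&=-Ks(\mu-m)\big(p(m)+ms\big),\\
\delta s^2(r_y\delta+L\bar I_x+b)&=Ks^2\big(p'(m)-2m^2+\mu m+s\big).
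\end{align*}
The three right-hand sides add up to $KQ$, where
$$Q=s^3+p'(m)s^2+\tfrac12p(m)p''(m)s+p(m)^2.$$
Multiplying \eqref{eq:m3} by $s$ and subtracting $r_xc_x^2$, we obtain the identity
\begin{equation}\label{eq:id}
s(W+A)+r_x(sv_x-c_x^2)=-KQ.
\end{equation}
The second term on the left is nonnegative by the Cauchy--Schwarz inequality. Moreover, if $s=0$ then $c_x=0$, and \eqref{eq:m3} gives $W+A=-r_xv_x\le0$.

The key fact is that $Q$ factors. The elementary symmetric functions of the numbers $\omega_k-m$ are $e_1=-\frac12p''(m)$, $e_2=p'(m)$ and $e_3=-p(m)$. Those of their three pairwise products are $e_2$, $e_1e_3$ and $e_3^2$. Therefore
\begin{equation}\label{eq:Q}
Q=\prod_{k<l}\big(s+(\omega_k-m)(\omega_l-m)\big)=\prod_{k<l}\av{(\omega-\omega_k)(\omega-\omega_l)}.
\end{equation}

We now show that there is no further restriction. Let $\bar V$, $m$, $W$, $s>0$ and $A>0$ be given, with $s(W+A)\le-KQ$. Define $\bar I_x$ and $c_x$ by \eqref{eq:m2}. Choose $\varepsilon>0$ and $\eta\ge0$ such that
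$$r_yM^2\varepsilon^2s=b^2A,\qquad s(W+A)+\tfrac12r_xs\eta^2=-KQ,$$
and put
\begin{equation}\label{eq:per}
\omega=m+\sqrt{2s}\cos\varepsilon t,\quad I_x=\bar I_x+\frac{c_x}s(\omega-m)+\eta\sin\varepsilon t,\quad I_y=\frac{\tau-D\omega-M\dot\omega}b.
\end{equation}
Define $V(t)$ by \eqref{eq:x} and \eqref{eq:y}. This is a periodic motion with the prescribed $m$, $s$ and $A$. It satisfies \eqref{eq:m1} and \eqref{eq:m2}, so its mean voltage is the prescribed $\bar V$. Finally $sv_x-c_x^2=\frac12s\eta^2$, so by \eqref{eq:id} its oscillation power is the prescribed $W$. We have proved the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{asm:gen}, every motion satisfies
\begin{equation}\label{eq:main}
s(W+A)\le-\frac{D^2L^2}{b^2r_x}\prod_{k<l}\big(s+(\omega_k-m)(\omega_l-m)\big),
\end{equation}
and $W+A\le0$ if $s=0$. Conversely, any values $\bar V$, $m$, $W$, $s>0$, $A>0$ that satisfy \eqref{eq:main} are realized by a periodic motion with a suitable periodic voltage.
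\end{theorem}

\subsection{Averages as Mixtures of Equilibria}\label{sec:mix}

Consider a motion with $W+A\ge0$, so that $Q\le0$. We claim that there are weights $w_k\ge0$, one for each equilibrium, such that
\begin{equation}\label{eq:quad}
\av{q(\omega)}=\sum_kw_k\,q(\omega_k)\quad\text{for every polynomial $q$ of degree at most two.}
\end{equation}
Taking $q=1$ then shows that the weights add up to one.

Suppose first that the roots are real and distinct, with gaps $d_1=\omega_2-\omega_1>0$ and $d_2=\omega_3-\omega_2>0$. By Lagrange interpolation, \eqref{eq:quad} holds with
\begin{equation}\label{eq:wk}
w_k=\Big\langle\prod_{l\ne k}\frac{\omega-\omega_l}{\omega_k-\omega_l}\Big\rangle.
\end{equation}
Only the signs are in question. By \eqref{eq:Q},
\begin{equation}\label{eq:www}
-Q=d_1^2d_2^2(d_1+d_2)^2\,w_1w_2w_3,
\end{equation}
so $w_1w_2w_3\ge0$. Assume that $w_k<0$, and let $l,n$ be the other two indices in either order. Then
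$$0\le\av{(\omega-\omega_n)^2}=w_k(\omega_k-\omega_n)^2+w_l(\omega_l-\omega_n)^2$$
forces $w_l>0$. So the other two weights are both positive and the product is negative, a contradiction.

In every other case we can label the roots so that $\omega_1$ is real and $\omega_3$ is the complex conjugate of $\omega_2$. This includes repeated real roots. Then
\begin{equation}\label{eq:Qpos}
Q=\big(s+|\omega_2-m|^2\big)\,\big|s+(\omega_1-m)(\omega_2-m)\big|^2\ge0,
\end{equation}
and so $Q=0$. If $s=0$, then $p(m)^2=Q=0$, and we put all the weight on the root $m$. If $s>0$, then $(\omega_1-m)(\omega_2-m)=-s$. Hence $\omega_2$ is real and $m=w_1\omega_1+w_2\omega_2$, with positive weights adding up to one. Now \eqref{eq:quad} holds for $1$, $\nu$ and $(\nu-\omega_1)(\nu-\omega_2)$, and thus for every $q$. This proves the claim.

To pass from the speed to the other quantities, let
$$\mathcal M=\operatorname{span}\{1,\ \omega,\ \omega^2,\ I_x,\ I_y,\ \omega I_x,\ \omega I_y,\ P_\Omega\},$$
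and let $\kappa(\Phi)$ be the coefficient of $P_\Omega$ in $\Phi\in\mathcal M$. Denote by $E_1,E_2,E_3,E_4$ the right-hand sides of \eqref{eq:w}--\eqref{eq:H} with $V$ replaced by $\bar V$. Using $E_1$, $\omega E_1$, $E_2$, $E_3$ and $E_4$ in turn, we can solve for $I_y$, $\omega I_y$, $I_x$, $\omega I_x$ and $P_\Omega$. Every $\Phi\in\mathcal M$ therefore has the form
$$\Phi=q(\omega)+(\alpha_0+\alpha_1\omega)E_1+\alpha_2E_2+\alpha_3E_3-\kappa(\Phi)E_4,\qquad\deg q\le2.$$
All the $E_n$ vanish at the equilibria, so $\Phi(\xi_k)=q(\omega_k)$. Along the motion, $E_1$, $\omega E_1$, $E_2$ and $E_3$ have mean zero, while \eqref{eq:H} gives $\av{E_4}=W$. Together with \eqref{eq:quad}, this yields our answer to the question in the abstract.

\begin{theorem}\label{thm:mix}
Under Assumption \ref{asm:gen}, consider a motion with $W\ge0$. There are weights $w_k\ge0$ with sum one, indexed by the equilibria $\xi_k$ for the mean voltage, such that
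$$\av\Phi=\sum_kw_k\Phi(\xi_k)-\kappa(\Phi)W\qquad\text{for all }\Phi\in\mathcal M.$$
In particular, if $V$ is constant, then $\av\Phi=\sum_kw_k\Phi(\xi_k)$ along every motion, with weights that depend on the motion but not on $\Phi$.
\end{theorem}

For constant $V$, the space $\mathcal M$ contains the speed, the squared deviation from any reference speed, the electrical torque, the active and reactive powers, and the friction and ohmic losses. If $r_x=r_y$, it also contains the energy and the shifted Hamiltonian. A limit on the mean of any of these quantities, such as a thermal rating, holds for all motions if and only if it holds at the equilibria. The test is independent of the inertia.

\begin{remark}\label{rem:per}
Let $V$ be constant and let the motion be periodic and nonconstant. Its speed is nonconstant, since otherwise \eqref{eq:m1} and \eqref{eq:m3} would give $v_x=v_y=0$. Thus $sA>0$ and $Q<0$. So there are three equilibria, and all three weights are positive, even for a small cycle near one of them. Also, \eqref{eq:m1} gives $\av{I_y^2}=\sum_kw_kI_y(\xi_k)^2+A/r_y$. Hence the theorem does not extend to all quadratic functions.
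\end{remark}

\subsection{Oscillation Capacity}

We now maximize $W+A$ for a given mean voltage. Suppose that $W+A>0$. By Theorem \ref{thm:main}, $s>0$ and $Q<0$. By \eqref{eq:Qpos} the roots are real and distinct, and by Section \ref{sec:mix} the weights \eqref{eq:wk} are positive. Computing the variance from \eqref{eq:quad} gives
$$s=w_1w_2d_1^2+w_2w_3d_2^2+w_1w_3(d_1+d_2)^2.$$
Since the weights add up to one, the Cauchy--Schwarz inequality implies
$$\frac s{w_1w_2w_3}=\frac{d_2^2}{w_1}+\frac{(d_1+d_2)^2}{w_2}+\frac{d_1^2}{w_3}\ge4(d_1+d_2)^2.$$
With \eqref{eq:main} and \eqref{eq:www}, we conclude that $W+A\le\frac14Kd_1^2d_2^2$.

In the other direction, take $m=\omega_2$ and $s=\frac12d_1d_2$. Then $Q=s^2(s-d_1d_2)$, so $-KQ/s=\frac14Kd_1^2d_2^2$. By Theorem \ref{thm:main}, this value of $W+A$ is attained for every $A>0$. We therefore define the \textit{oscillation capacity}
\begin{equation}\label{eq:C}
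\mathcal C(\bar V)=\begin{cases}\dfrac{D^2L^2}{4b^2r_x}(\omega_2-\omega_1)^2(\omega_3-\omega_2)^2&\text{if $p$ has real roots }\omega_1<\omega_2<\omega_3,\\[2mm]0&\text{otherwise.}\end{cases}
\end{equation}
The value $W=0$ is always attained at an equilibrium, so we have the following result.

\begin{theorem}\label{thm:cap}
Under Assumption \ref{asm:gen}, every motion with mean voltage $\bar V$ satisfies $W+A\le\mathcal C(\bar V)$, and the supremum of $W$ over these motions equals $\mathcal C(\bar V)$. If $\mathcal C(\bar V)>0$, then for every $A>0$ some periodic motion \eqref{eq:per} has $W+A=\mathcal C(\bar V)$.
\end{theorem}

In particular, a generator can be a source of oscillation power if and only if it has three distinct equilibria at its mean voltage.

\begin{remark}\label{rem:apriori}
The mean voltage need not be known exactly. With three real roots, $3d_1d_2\le d_1^2+d_1d_2+d_2^2=\mu^2-3p'(0)$. In all cases, therefore,
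$$\mathcal C(\bar V)\le\frac K4\max\Big\{0,\ \frac{\tau^2}{3D^2}-\frac{b^2r_x+Dr_xr_y+bL\bar V_x}{DL^2}\Big\}^2.$$
This estimate requires only a lower bound on $b\bar V_x$.
\end{remark}

\section{Oscillation Analysis\\of Multi-Machine Power Systems}

\subsection{Network Model}

Consider $N$ generators, labeled by $i$, each satisfying Assumption \ref{asm:gen}. In this section $V,I\in\mathbb R^{2N}$ collect their voltages and currents, each in its own rotor coordinates. For \textit{any} interconnection that keeps $V$ bounded and continuous, Theorem \ref{thm:cap} gives
\begin{equation}\label{eq:sum}
\sum_iW_i+\sum_iA_i\le\sum_i\mathcal C_i(\bar V_i).
\end{equation}
To give the first sum a sign, we use a version of the incremental power balance of \cite{CT}.

\begin{assumption}\label{asm:net}
In the rotor coordinates of the generators, the lines and loads form a linear port-Hamiltonian system with constant sources $e_0,V_0$:
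$$\dot z=(\mathcal J-\mathcal R)\mathcal Qz-GI+e_0,\qquad V=G^T\mathcal Qz-ZI+V_0,$$
where $\mathcal J=-\mathcal J^T$, $\mathcal R=\mathcal R^T\ge0$, $\mathcal Q=\mathcal Q^T>0$ and $Z+Z^T\ge0$.
\end{assumption}

This is a real restriction. It describes machines connected through ideal rotor-synchronized converters, as in brushless DC drives. It does not follow from Kirchhoff's laws for an ordinary AC network in which the rotor angles move relative to each other.

\subsection{A Compositional Bound}

Along a bounded solution, the fluctuations $\tilde z,\tilde V,\tilde I$ satisfy the network equations without the constant sources. Averaging the derivative of $\frac12\tilde z^T\mathcal Q\tilde z$ gives
$$\sum_iW_i=P_{\rm osc},\qquad P_{\rm osc}:=\av{\tilde z^T\mathcal Q\mathcal R\mathcal Q\tilde z+\tilde I^TZ\tilde I}\ge0.$$
The number $P_{\rm osc}$ is the power that the fluctuations dissipate in the network. We may substitute it in \eqref{eq:sum}.

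To show that equality can occur, it is enough to build a separate network for each generator. If $\mathcal C(\bar V)=0$, we take a constant source and an equilibrium. Otherwise, we take the periodic motion of Theorem \ref{thm:cap} with $0<A<\mathcal C(\bar V)$, so that $W>0$. It has the form
$$\tilde I=\operatorname{Re}(I_1e^{j\varepsilon t}),\qquad\tilde V=\operatorname{Re}(V_1e^{j\varepsilon t}+V_2e^{2j\varepsilon t}),\qquad W=-\tfrac12\operatorname{Re}I_1^HV_1,$$
with $I_1,V_1,V_2\in\mathbb C^2$ and $I_1\neq0$. Put $R_0=2W/|I_1|^2$, $u=I_1/|I_1|$ and $v=-(V_1+R_0I_1)/|I_1|$. Then $\operatorname{Re}u^Hv=0$. Hence $X=vu^H-uv^H-(u^Hv)uu^H$ is skew-Hermitian and $Xu=v$, that is,
$$V_1=-(R_01_2+X)I_1.$$
The matrix $\operatorname{Re}X$ is skew-symmetric and $\operatorname{Im}X$ is symmetric. Set $Z=R_01_2+\operatorname{Re}X$, and choose positive definite $N_0,N_1$ with $\frac13N_1-N_0=\varepsilon\operatorname{Im}X$. The network
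\begin{gather*}
\dot z_0=\bar I-I,\qquad\dot z_1=-2\varepsilon z_2+\bar I-I,\qquad\dot z_2=2\varepsilon z_1,\\
V=\bar V+N_0z_0+N_1z_1+Z(\bar I-I)
\end{gather*}
satisfies Assumption \ref{asm:net} with $\mathcal Q=\operatorname{diag}(N_0,N_1,N_1)$ and $\mathcal R=0$. Its impedance at frequency $\varepsilon$ is $Z+j(\frac13N_1-N_0)/\varepsilon=R_01_2+X$, so it reproduces $V_1$. A free oscillation of $(z_1,z_2)$ at frequency $2\varepsilon$ reproduces $V_2$. The chosen motion is therefore part of a periodic solution of the autonomous interconnection. This establishes the next theorem.

\begin{theorem}\label{thm:net}
Let $N$ generators satisfying Assumption \ref{asm:gen} be connected by a network satisfying Assumption \ref{asm:net}. Every bounded solution satisfies
\begin{equation}\label{eq:net}
P_{\rm osc}+\sum_{i=1}^N\frac{r_{y,i}M_i^2}{b_i^2}\av{\dot\omega_i^2}\le\sum_{i=1}^N\mathcal C_i(\bar V_i).
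\end{equation}
For any such generators and any prescribed mean voltages, equality holds for some bounded solution with some network satisfying Assumption \ref{asm:net}.
\end{theorem}

Each term on the right is computed from one generator and its own mean voltage. A generator whose equilibrium at that voltage satisfies \eqref{eq:CT}, with $r_x=r_y=r$, contributes nothing. So the bound remains informative when a few machines fail the stability test: their capacities alone limit the oscillations of the whole system. The mean voltages generally depend on the solution. They must be measured, fixed by the network, or estimated as in Remark \ref{rem:apriori}.

\section{Salient-Pole Generators}

We now restore the saliency neglected in \cite{CT}, for a single machine with $V$, $\tau$ and $b$ constant. The fluxes are $\lambda_x=L_xI_x+b$ and $\lambda_y=L_yI_y$, with $L_x,L_y>0$. Put $a_x=r_x/L_x$, $a_y=r_y/L_y$ and $(e_x,e_y)=(V_x+a_xb,V_y)$. The model is
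\begin{equation}\label{eq:sal}
\begin{gathered}
\dot\lambda_x=e_x-a_x\lambda_x-\omega\lambda_y,\qquad\dot\lambda_y=e_y-a_y\lambda_y+\omega\lambda_x,\\
M\dot\omega=\tau-D\omega-\tau_e,\qquad\tau_e=\lambda_xI_y-\lambda_yI_x.
\end{gathered}
\end{equation}
The argument below combines the energy--Casimir idea \cite{HMRW}, sums of squares on a twisted cubic (a classical case of \cite{BSV}), and a chain of auxiliary functions in the manner of Matrosov \cite{LPPT}.

The balance \eqref{eq:H} holds for $H=\frac12(M\omega^2+L_xI_x^2+L_yI_y^2)$, so all trajectories enter a fixed bounded set. For such a flow, the union of the bounded complete trajectories is compact, Lyapunov stable and globally attracting \cite[Chapter 3]{Hale}. Assume that there is only one equilibrium $\xi^*$, with speed $\omega_s$. To prove global asymptotic stability, it suffices to show that $\xi^*$ is the only bounded complete trajectory. If $e_x=e_y=0$, then $|\lambda|$ decays exponentially, so such a trajectory has $\lambda\equiv0$ and then $\omega\equiv\tau/D$. From now on let $(e_x,e_y)\ne0$.

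The points $(\omega,\lambda_x,\lambda_y)$ at which $\dot\lambda=0$ form the curve
$$\gamma(\nu)=\Big(\nu,\ \frac{a_ye_x-\nu e_y}{\Delta},\ \frac{a_xe_y+\nu e_x}{\Delta}\Big),\qquad\Delta=\nu^2+a_xa_y.$$
The equilibrium speeds are the real roots of the quintic
$$F(\nu)=\Delta^2\big(D\nu-\tau+\tau_e(\gamma(\nu))\big),$$
whose leading coefficient is $D$.

Since $a_ye_x^2+a_xe_y^2>0$, the map $n\mapsto\Delta\cdot(n\circ\gamma)$ is an isomorphism from the affine functions on $\mathbb R^3$ onto the polynomials of degree at most three. Taking products, $\Phi\mapsto\Delta^2\cdot(\Phi\circ\gamma)$ maps the ten-dimensional space of functions of degree at most two onto the seven-dimensional space of polynomials of degree at most six. Its kernel has dimension three. The kernel contains the time derivatives of $\lambda_x$, $\lambda_y$ and $\frac12|\lambda|^2$. These are independent, because their quadratic parts are $-\omega\lambda_y$, $\omega\lambda_x$ and $-a_x\lambda_x^2-a_y\lambda_y^2$. Hence \textit{every quadratic function that vanishes on $\gamma$ is the time derivative of a polynomial.}

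For $k=0,\dots,3$, let $n_k$ be the affine function with $\Delta\cdot(n_k\circ\gamma)=(\nu-\omega_s)^k$. The functions $n_1,n_2,n_3$ are independent and vanish at $\xi^*$, so they have no other common zero. By the previous paragraph, there are polynomials $S_1,S_2$ with
$$\dot S_1=n_0n_2-n_1^2,\qquad\dot S_2=n_1n_3-n_2^2.$$
As $\omega_s$ is the only real root of $F$, the ratio $F(\nu)/(\nu-\omega_s)^5$ is positive for $\nu\ne\omega_s$. It tends to $D$ at infinity, and to $D$ or $+\infty$ at $\omega_s$. So it is bounded below by some $\epsilon>0$. A nonnegative polynomial in one variable is a sum of two squares, and thus
$$(\nu-\omega_s)F=\epsilon(\nu-\omega_s)^6+q_1^2+q_2^2,\qquad\deg q_1,\deg q_2\le3.$$
Let $l_1,l_2$ be the affine functions corresponding to $q_1,q_2$. The time derivative of $H-\omega_sM\omega$ is quadratic, and it equals $-(\nu-\omega_s)F/\Delta^2$ on $\gamma$. It therefore agrees on $\gamma$ with $-\epsilon n_3^2-l_1^2-l_2^2$. The difference is a time derivative, so there is a polynomial $S_3$ with
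$$\dot S_3\le-\epsilon n_3^2.$$

Take any nonempty compact invariant set. By LaSalle's principle for $S_3$, it has a nonempty compact invariant subset on which $n_3=0$. There $\dot S_2=-n_2^2$, so on a smaller such set $n_2=0$. There $\dot S_1=-n_1^2$, so on a still smaller one $n_1=0$. Hence the original set contains $\xi^*$.

In particular, both limit sets of a bounded complete trajectory contain $\xi^*$. A continuous function that is monotone along the trajectory thus has equal limits at both ends, and is constant. Applying this to $S_3$, $S_2$ and $S_1$ in turn gives $n_3=n_2=n_1=0$ along the trajectory, which is therefore $\xi^*$. Uniqueness is clearly necessary for global stability, so we arrive at an exact criterion.

\begin{theorem}\label{thm:sal}
Let $M,D,L_x,L_y,r_x,r_y>0$, and let $V$, $\tau$ and $b$ be constant. System \eqref{eq:sal} has a globally asymptotically stable equilibrium if and only if it has exactly one equilibrium, that is, if and only if $F$ has exactly one distinct real root.
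\end{theorem}

\begin{remark}
With saliency, the derivative of the shifted Hamiltonian contains the term $\omega_s(L_x-L_y)(I_x-I_x^*)(I_y-I_y^*)$. It can be negative definite only if $|\omega_s(L_x-L_y)|<2\sqrt{r_xr_y}$, however large $D$ is; compare \cite[Section 5.1]{MMOS}. Theorem \ref{thm:sal} has no such restriction. It applies, for instance, whenever $D$ exceeds the Lipschitz constant of $\tau_e\circ\gamma$.
\end{remark}

\section{Examples}

\subsection{A Chaotic Generator}

Let $\sigma,\beta>0$. Take $D=L=b=r_y=1$, $r_x=\beta$, $M=1/\sigma$, $\tau=f_1/\sigma$ and $V=(f_3-\beta(\rho+1),-f_2)$. In the variables $(x,y,z)=(\omega,-I_y,I_x+\rho+1)$, equations \eqref{eq:w}--\eqref{eq:y} read
$$\dot x=\sigma(y-x)+f_1,\qquad\dot y=\rho x-y-xz+f_2,\qquad\dot z=xy-\beta z+f_3.$$
For $(\sigma,\beta,\rho)=(10,8/3,28)$ and $f=0$, this generator has a strange attractor \cite{Tucker}. For all $\rho$ and all constant $f$, Theorem \ref{thm:mix} places the mean of
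$$(x,\ y,\ z,\ x^2,\ xy,\ xz,\ y^2+\beta z^2)$$
in the convex hull of its equilibrium values. When $f=0$ and $\rho>1$, this contains the bound $\av z\le\rho-1$ of \cite{Malkus}. For every $f$, it gives the exact largest and smallest mean of each linear combination of these seven quantities.

\subsection{A Generator Without Field Regulation}\label{sec:field}

Consider the model of \cite{CT} before the field current is frozen:
\begin{align*}
\dot\omega&=21-2\omega-I_fI_y,&\dot\lambda_x&=8-I_x-\omega\lambda_y,\\
\dot\lambda_y&=11-I_y+\omega\lambda_x,&\dot\lambda_f&=r_f(1-I_f),
\end{align*}
with $\lambda_x=I_x+I_f$, $\lambda_y=I_y$, $\lambda_f=I_x+\frac{100}{99}I_f$ and $r_f>0$. The equilibrium speeds solve $(\nu-10)(2\nu^2-\nu+1)=0$. So the only equilibrium is $(\omega,I_x,I_y,I_f)=(10,-2,1,1)$. It delivers positive power, and \eqref{eq:CT} holds because $5<8$.

Let $\phi=99r_f$ and let $u$ be the Laplace variable. In the linearization, the field equation makes the deviation of $\lambda_x$ equal to $\ell=(u+\phi)/(100u+\phi)$ times that of $I_x$. The characteristic polynomial is
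\begin{multline*}
(100u+\phi)\det\begin{bmatrix}1+u\ell&10&1\\-10\ell&1+u&1\\\ell-1&1&u+2\end{bmatrix}\\
=u^4+(103+\phi)u^3+(500+4\phi)u^2+(104\phi-601)u+191\phi.
\end{multline*}
Write $k_n$ for the coefficient of $u^n$. By Liu's criterion \cite{Liu}, if all $k_n$ are positive, a simple zero of $k_1k_2k_3-k_1^2-k_0k_3^2$ marks a transversal crossing of the imaginary axis by one pair of eigenvalues, the other two being stable. Here this expression equals
$$225\phi^3+42282\phi^2+2906577\phi-31312701.$$
It has positive derivative for $\phi>0$ and changes sign in $(9,10)$, where all $k_n$ are positive. The Hopf theorem thus gives nonconstant periodic solutions for some $r_f$. On these, $(\omega-10)^2+|I-I^*|^2$ has positive mean, although it vanishes at the only equilibrium. Theorems \ref{thm:mix} and \ref{thm:sal} therefore both fail if only the field voltage is held constant.

\section{Conclusion and Future Work}

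For a round-rotor generator with constant field current and torque, the equilibria remain informative when they attract nothing. Under constant rotor-frame voltage they give the exact extremes of the mean speed, power and losses. Under any bounded voltage, the gaps between them give the exact oscillation capacity. These capacities add up to a sharp bound for networks that are linear and passive in rotor coordinates.

Three problems remain open. For salient machines we have settled only the case of one equilibrium, and we do not know the exact range of averages when there are several. For ordinary AC networks, \eqref{eq:sum} holds, but controlling the sign of $\sum_iW_i$ requires information about the rotor angles. Finally, Section \ref{sec:field} shows that field dynamics can sustain oscillations that the equilibria do not reveal. It would be useful to know how fast a field regulator must be to exclude them.

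\end{document}
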